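# The Critical Speed of Calibrated Forecasts Observed through a Noisy Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In calibration-based approachability, an agent forecasts the opponent's next action and plays a response to that forecast. Bernstein, Mannor, and Shimkin obtained opportunistic guarantees for this scheme when the distribution of the forecast varies slowly, and asked whether slow variation is intrinsically related to calibration. We study this question for the forecasts themselves. Suppose that the opponent has $d$ actions and observes the agent's pure actions but not its forecasts. Suppose also that the response is fully mixed and is a bi-Lipschitz function of a $k$-dimensional projection of the forecast, as every logit response is. For $k\ne1$ we show that the critical exponent is
$$\xi^*=\frac{3}{\min\{k+3,\;d+1\}}.$$
Calibrated forecasts that move by at most $n^{-\xi}$ in round $n$ exist for every $\xi<\xi^*$. They do not exist for $\xi>\xi^*$, even if the bound is imposed only in expectation. For calibration in the usual $\ell_1$ sense, the endpoint $\xi=\xi^*$ is impossible as well. The lower bound drives a fixed point along a random space-filling tube. The matching forecasters randomize below the resolution of the opponent's observations.

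*Keywords:* calibrated forecasts; opportunistic approachability; slow variation; fixed points; lower bounds

## 1. Introduction.

A sequence of probabilistic forecasts is calibrated if the outcomes agree with it on average, conditionally on the value forecast. Randomized forecasters can ensure this against every opponent (Foster and Vohra [8]). This leads to a simple strategy for repeated games with vector payoffs: compute a calibrated forecast $y_n$ of the opponent's action, and play a prescribed response $p^*(y_n)$ (Perchet [17]).

Bernstein et al. [2] showed that this strategy is *opportunistic*: it approaches a smaller target when the opponent's play happens to be restricted. For restrictions on empirical frequencies they need a forecaster that varies slowly. Their Assumption 3 requires the distribution $\eta_n$ of $y_n$ to satisfy $\|\eta_n-\eta_{n-1}\|_{\rm TV}=O(n^{-\xi})$, and they obtain $\xi=1/2$ from internal regret minimization. They leave open whether some property of this kind is intrinsically related to calibration.

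Under that assumption, successive forecasts can still be far apart. We ask how far it can be strengthened to a bound on $\|y_n-y_{n-1}\|$. Against a fixed outcome sequence, a slowly changing distribution can be sampled lazily, so that the forecast rarely changes. In the repeated game, however, the agent's actions reveal information about its forecasts, and a slow forecast is easy to estimate. Two examples indicate what happens.

**Example 1.** Suppose that $p^*$ is constant, so that the actions reveal nothing. The forecaster can hold each forecast for a long block and then travel slowly to the next one. It only needs to cross the simplex in $o(n)$ rounds, and steps of size $n^{-\xi}$ suffice for every $\xi<1$.

**Example 2.** Suppose that the agent uses a logit response, $p^*(y)(a)\propto\exp(\sum_z u(a,z)y(z))$. Let $u$ be generic, and let the action sets of the agent and the opponent satisfy $|\mathcal A|\ge3$ and $|\mathcal Z|\geq2$. Our main theorem gives the critical exponent
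$$\xi^*=\frac{3}{\min\{|\mathcal A|+2,\;|\mathcal Z|+1\}}.$$
This is $3/4$ in a $3\times3$ game. If $|\mathcal A|\ge5$ and $|\mathcal Z|\ge6$, no calibrated forecaster has expected steps of order $n^{-1/2}$.

The exponent has a simple interpretation. From the last $m$ actions, the opponent can estimate a forecast moving at speed $\delta$ with error about $m^{-1/2}+m\delta$. Its best resolution is therefore $\delta^{1/3}$, and in $k$ visible dimensions it distinguishes about $\delta^{-k/3}$ cells. It can prevent calibration for as long as it takes the forecaster to tour these cells. Crossing a cell takes $\delta^{-2/3}$ rounds. If some direction is invisible, the opponent can also demand a displacement of constant size in that direction, which takes $\delta^{-1}$ rounds per cell.

For fully mixed responses that are bi-Lipschitz in a $k$-dimensional projection, our contributions are as follows:

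- For $k\ge2$, we prove that calibration forces the forecasts to move. The bound concerns expected steps, and it applies to the definition of calibration in [2], which tests one fixed Borel set at a time.
- For every $k$, we construct calibrated forecasters that obey a speed limit on every sample path. Their exponent matches the lower bound unless $k=1$ and $d\ge3$, a case we leave open.
- We verify that these forecasters give empirically opportunistic approachability when the blocks are short relative to the speed limit.

Almost deterministic calibration, in which each forecast is drawn from a small set, goes back to Foster [6] and Kakade and Foster [11]; see also Foster and Hart [7]. We use their idea of rounding a fixed point of the interpolated calibration errors. Those procedures do not control how far the fixed point moves between rounds. The tracking forecasts of Mannor et al. [13] do take small steps, but their guarantee against arbitrary sequences is weak calibration for two outcomes. Chen and Peng [3] prove stability of the distributions produced by a swap regret algorithm. Lazy sampling appears in Kalai and Vempala [12], and Altschuler and Talwar [1] study limited switching against oblivious and adaptive opponents.

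Known lower bounds for calibration, including Qiao and Valiant [18], Dagan et al. [5], Peng [16], and the recent papers [20, 21], concern the rate at which an unconstrained forecaster's error vanishes. Here the error does not vanish at all. Our tube is modeled on the fixed-point lower bound of Hirsch et al. [10]. Random paths were used for that problem by Chen and Teng [4], and Hazan and Kakade [9] derived computational hardness of calibration from equilibrium computation. Our method of following a fixed point uses the parity principle behind Scarf's algorithm [19]. Marinov et al. [15] obtain opportunistic approachability without calibration. Our lower bound is a statement about forecasters and does not restrict such methods.

Section 2 reviews the model, and §3 states the main theorem. We prove the lower bound in §4 and construct the forecasters in §5. Section 6 applies them to restricted opponents, and §7 lists the remaining questions.

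## 2. Review of calibration-based approachability.

The agent and the opponent have finite action sets $\mathcal A$ and $\mathcal Z=\{1,\dots,d\}$, with $d\ge2$. Write $\Delta=\Delta(\mathcal Z)$, let $b$ be the uniform distribution, and let $\mathbf 1(z)$ be the point mass at $z$. Norms are Euclidean unless indicated, and $B(x,\rho)$ is a closed ball.

Fix a response function $p^*:\Delta\to\Delta(\mathcal A)$. In round $n$ the forecaster chooses $y_n\in\Delta$, using the past and private randomization. The agent draws $a_n$ from $p^*(y_n)$. Independently, the opponent draws $z_n$ from a mixed action $q_n$. As in [2], a strategy of the opponent specifies $q_n$ as a function of $(a_1,z_1,\dots,a_{n-1},z_{n-1})$.

**Definition 1 (Calibration).** A forecaster is *calibrated* if, for every strategy of the opponent and every Borel set $Q\subseteq\Delta$,
$$\frac1n\sum_{t\le n}\mathbb I\{y_t\in Q\}(\mathbf 1(z_t)-y_t)\to0\quad\text{a.s.}$$
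It is *strongly calibrated* if $\mathrm{Err}_n/n\to0$ a.s. for every strategy of the opponent, where
$$\mathrm{Err}_n=\sum_{v\in\Delta}\Big\|\sum_{t\le n}\mathbb I\{y_t=v\}(\mathbf 1(z_t)-v)\Big\|.$$

The first notion is Definition 11 of [2]. The second is the usual $\ell_1$ notion. It amounts to convergence that is uniform in $Q$, as in Mannor and Stoltz [14]. Note that the error is subadditive over any partition of the rounds.

## 3. Slowly varying forecasts.

Let $\mathbb T=\{x\in\mathbb R^d:\sum_zx(z)=0\}$. The following assumption is in force throughout.

**Assumption 1 (Response of Rank $k$).** All coordinates of $p^*$ are positive. There are a $k$-dimensional subspace $H\subseteq\mathbb T$, with orthogonal projection $P$, and a constant $C_*$ such that
$$C_*^{-1}\|P(y-y')\|\le\|p^*(y)-p^*(y')\|\le C_*\|P(y-y')\|,\qquad y,y'\in\Delta.$$

We call $x(y)=P(y-b)$ the *visible part* of $y$. By compactness, the coordinates of $p^*$ are bounded away from zero. The letters $c,C$ denote positive constants that depend only on $d$ and $p^*$.

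For a logit response, let $H$ be spanned by the projections onto $\mathbb T$ of the vectors $u(a,\cdot)-u(a',\cdot)$. The logarithms of the probability ratios form an injective affine function of $x(y)$, so Assumption 1 holds. For generic $u$ the rank is $\min\{|\mathcal A|,d\}-1$, which gives the formula in Example 2.

**Definition 2 (Mean Speed).** The *mean speed* of a forecaster is $\delta_n=\sup\mathbb E\|y_n-y_{n-1}\|$, where the supremum is over the opponent's strategies.

Put $\beta=\min\{k+3,d+1\}/3$ and $\xi^*=1/\beta$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

(i) *For every $0<\xi<\xi^*$, some strongly calibrated forecaster satisfies $\|y_n-y_{n-1}\|\le n^{-\xi}$ for all $n\ge2$, on every sample path.*

*If $k\ne1$ or $d=2$, then also:*

(ii) *No forecaster with $\delta_n=O(n^{-\xi^*})$ is strongly calibrated.*

(iii) *No forecaster with $\delta_n=o(n^{-\xi^*})$ is calibrated.*

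**Remark 1.** In particular, strongly calibrated forecasts with steps $O(n^{-1/2})$ exist if and only if $k\le2$ or $d\le4$. The theorem places no restriction on the distributions $\eta_n$ considered in [2].

## 4. The lower bound.

We assume $k\ge2$ until the last paragraph of this section. The opponent will play in stages. In each stage it correlates the forecast errors with a test function that takes finitely many values. Fix
$$L=\sqrt k+2,\quad K=\lceil64k(2L+10)\rceil,\quad \epsilon=\frac1{2dK},\quad \ell_0=\frac{\epsilon}{2k},\quad\gamma=\frac{\epsilon}{2^{k+10}k}.$$

### 4.1. Colorings and tests.

Identify $H$ with $\mathbb R^k$, and write $x=(x_1,\tilde x)$ with $\tilde x\in\mathbb R^{k-1}$. Choose unit vectors
$$g_0=(-1,0),\qquad g_i=(1/k,f_i),\quad 1\le i\le k,$$
that form a regular simplex. Thus $\langle g_i,g_j\rangle=-1/k$ for $i\ne j$, and the $f_i$ sum to zero and span $\mathbb R^{k-1}$. Let $\operatorname{sec}(u)$ be the least index that minimizes $\langle f_i,u\rangle$. We shall use the following fact:
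$$\text{if sec takes all $k$ values on a set of diameter $t$, that set lies in $B(0,Ct)$.}\tag{1}$$
Indeed, $\max_i\langle f_i,u\rangle\ge c\|u\|$, whereas the minimum is never positive. If the set contains $u$ with $\|u\|>t/c$, the maximizing index at $u$ has positive inner product throughout the set, so it is never selected.

The *basic coloring* is
$$\chi_0(x)=\begin{cases}\operatorname{sec}(\tilde x),&x_1\le0,\\0,&x_1>0.\end{cases}$$
It satisfies $\langle g_{\chi_0(x)},x\rangle\le0$.

A *pair* consists of Borel maps $\chi:H\to\{0,\dots,k\}$ and $\theta:H\to[0,K\epsilon]$, with $\chi=\chi_0$ outside $B(0,\ell_0)$. Every pair satisfies
$$\langle g_{\chi(x)},x\rangle\le\ell_0.\tag{2}$$
If $k<d-1$, fix a unit vector $e\in\mathbb T$ orthogonal to $H$. If $k=d-1$, put $e=0$. Let $s(y)=\langle e,y-b\rangle$. The *test* of a pair is
$$W(y)=g_{\chi(x(y))}+\operatorname{sgn}\big(\theta(x(y))-s(y)\big)\,e.$$
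It is Borel, takes finitely many values, and has norm at most $2$.

The next definition involves a constant $\Lambda\ge1$, which depends only on $k$ and is fixed in Appendix A.

**Definition 3 (Regular Pair).** A pair is *$\ell$-regular with tip $o$* if $B(o,\ell)\subseteq B(0,\ell_0)$ and the following hold.

- (R1) In some orthonormal coordinates with origin $o$, $\chi$ is given on $B(o,\ell)$ by the formula for $\chi_0$.
- (R2) If $\chi$ takes all $k+1$ values on $B(x,\rho)$ and $\rho\le\ell/\Lambda$, then $\|x-o\|\le\Lambda\rho$.
- (R3) The function $\theta$ is $(1/\ell)$-Lipschitz.

By (1), the pair $(\chi_0,0)$ is $\ell_0$-regular with tip $0$ when $\Lambda$ is large enough.

### 4.2. A random tube.

Take an $\ell$-regular *input pair*, and use the coordinates in (R1). We move its tip along a long tube. Let $w>0$ be small, and let $N$ be the largest multiple of $K$ not exceeding $\ell/(12\sqrt k\,w)$. We require $N\ge K$.

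Divide $[0,2Nw]\times[-w,(2N-1)w]^{k-1}$ into $J=N^k$ closed cubical cells of side $2w$. This cube and its $Lw$-neighborhood lie in $B(o,\ell/4)$. Order the cells $I_1,\dots,I_J$ so that consecutive cells share a facet, starting at $o$ and traversing complete rows parallel to the first axis in alternating directions. Let $c_j$ be the center of $I_j$.

Each cell has an entry facet and an exit facet. The entry of $I_1$ is the facet containing $o$, and the exit of $I_J$ is opposite its entry. After a signed permutation of the centered coordinates $t\in[-w,w]^k$ of $I_j$, the entry is $\{t_1=-w\}$ and one of the following cases holds. Here clip denotes truncation to $[0,1]$.

| Exit facet | Transverse coordinate $\phi_j$ | Progress $\lambda_j$ |
|---|---|---|
| $\{t_1=w\}$ | $O_j(t_2,\dots,t_k)$ | $\operatorname{clip}(1/2+t_1/w)$ |
| $\{t_2=-w\}$ | $O_j(\max\{t_1,t_2\},t_3,\dots,t_k)$ | $\operatorname{clip}(1/2+(t_1-t_2)/w)$ |

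On both the entry and the exit, $\phi_j$ is an isometry onto $[-w,w]^{k-1}$. We can therefore choose the signed permutations $O_j$ successively so that $\phi_1=\tilde x$, and $\phi_j=\phi_{j-1}$ on their common facet.

Put $U_0=0$, and draw independent *offsets* $U_1,\dots,U_J$ uniformly from $[-w/8,w/8]^{k-1}$. Define
$$\psi_j=\phi_j-(1-\lambda_j)U_{j-1}-\lambda_jU_j,\qquad \Gamma_j=\{x\in I_j:\|\psi_j(x)\|\le\gamma w\}.$$
For $1\le j<J$, obtain $\chi^{(j)}$ from $\chi$ by recoloring $\Gamma_i$ with $\operatorname{sec}\circ\,\psi_i$ for each $1\le i\le j$. This uses only $U_1,\dots,U_j$. Let $o_j$ be the point of the exit facet of $I_j$ at which $\phi_j=U_j$.

We also insert a triangular wave into $\theta$. Let
$$\theta^0(x)=K\epsilon\operatorname{dist}\Big(\frac{x_1}{2Kw},2\mathbb Z\Big),\qquad \zeta(x)=\operatorname{clip}\Big(2-\frac{4\|x-o\|}{\ell}\Big),$$
and put $\theta^+=\zeta\theta^0+(1-\zeta)\theta$. The *output pair* is $(\chi^{(J-1)},\theta^+)$, and $o^+=o_{J-1}$. The output agrees with the input outside $B(o,\ell/2)$.

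**Lemma 1.** *The colorings $\chi^{(j)}$ are well defined, and the following hold.*

(a) *If $\chi^{(j)}$ takes all $k+1$ values on $B(x,\rho)$ and $\rho\le\gamma w/\Lambda$, then $\|x-o_j\|\le\Lambda\rho$.*

(b) *The output pair is $\gamma w$-regular with tip $o^+$, and $\theta^+$ is $(1/w)$-Lipschitz. Moreover, $B(o^+,\gamma w)\subseteq\Gamma_{J-1}\cup\Gamma_J$.*

(c) *For a fixed input, a fixed point $x$, and $i\ge2$, we have $\mathbb P(x\in\Gamma_i)\le16\gamma$.*

The proof is in Appendix A.

### 4.3. One stage of play.

A stage has an $\ell$-regular input pair, a starting time $T$, and a parameter $\delta$ that is sufficiently small given $\ell$. Set
$$w=M\delta^{1/3},\qquad \rho=\gamma w/\Lambda,\qquad m_0=\lceil\delta^{-2/3}\rceil,$$
where $M$ is a constant chosen in §4.4. Construct the tube using offsets independent of the input and of the earlier play.

The stage has phases $j=1,\dots,J-N$, each lasting
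$$m=\begin{cases}\lfloor\epsilon/(K^2\delta)\rfloor,&k<d-1,\\ \lfloor w/(K^2\delta)\rfloor,&k=d-1\end{cases}$$
rounds. In both cases its length $D=(J-N)m$ satisfies
$$D\ge c\,\ell^k\delta^{-\beta}.\tag{3}$$

In round $n$ of phase $j$, the opponent acts as follows.

1. It computes the empirical distribution $\hat p_n$ of $a_{n-m_0},\dots,a_{n-1}$. It chooses $\hat y_n\in\Delta$ to minimize $\|p^*(\hat y_n)-\hat p_n\|$, and puts $\hat X_n=x(\hat y_n)$.
2. It takes the least color $i_n$ that $\chi^{(j)}$ omits on $B(\hat X_n,\rho)$. If no color is omitted, it takes $i_n=0$.
3. It plays $q_n=b-\epsilon g_{i_n}+\theta^+(\hat X_n)e$.

Since $\epsilon+K\epsilon\le1/d$, the vector $q_n$ belongs to $\Delta$. We regard the offsets of all stages as drawn before play begins. Once they are fixed, the opponent uses a strategy of the kind allowed in §2.

**Lemma 2.** *Suppose that $T\ge2m_0$ and that $\delta_n\le\delta$ for all $n\ge T/2$. Let $(\chi_*,\theta_*)$ be a pair, measurably determined by the offsets of all stages, that agrees with this stage's output outside $B(o^+,\gamma w)$. Its test $W_*$ satisfies*
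$$\mathbb E\sum_{n=T+1}^{T+D}\langle W_*(y_n),\mathbf 1(z_n)-y_n\rangle\ge\frac{\epsilon D}{8k}.$$

The freedom to change the pair near $o^+$ will allow one test to serve infinitely many stages.

### 4.4. Proofs.

**Proof of Lemma 2.** Write $X_n=x(y_n)$ and $s_n=s(y_n)$. The bound on mean speed holds for each value of the offsets, and hence also after averaging over them. For a round $n$ in phase $j$, we bound the probabilities of three events.

*The estimate is inaccurate.* Let $\mathcal E_1=\{\|\hat X_n-X_n\|>\rho\}$. The vectors $\mathbf 1(a_t)-p^*(y_t)$ are bounded martingale differences, so
$$\mathbb E\|\hat p_n-p^*(y_n)\|\le C(m_0^{-1/2}+m_0\delta)\le C\delta^{1/3}.$$
By the choice of $\hat y_n$ and Assumption 1, $\|\hat X_n-X_n\|\le2C_*\|\hat p_n-p^*(y_n)\|$. Markov's inequality gives $\mathbb P(\mathcal E_1)\le C\Lambda/(\gamma M)$. Fix $M$ so that this is at most $\epsilon/(64k)$.

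*The forecast meets the future tube.* Let $\mathcal E_2=\{X_n\in\bigcup_{i\ge j+2}\Gamma_i\}$. Given the input, these pieces depend only on $U_{j+1},\dots,U_J$, which are independent of $X_n$. A point belongs to at most $2^k$ cells. Lemma 1(c) gives $\mathbb P(\mathcal E_2)\le2^{k+4}\gamma=\epsilon/(64k)$.

*The forecast keeps up with the tip.* Let
$$\mathcal E_3=\begin{cases}\{\|X_n-c_j\|\le Lw,\ |\theta^+(X_n)-s_n|\le3\epsilon\},&k<d-1,\\ \{\|X_n-c_j\|\le Lw\},&k=d-1.\end{cases}$$
Divide the phases into consecutive runs of $K$. The cells of a run lie in one row, and $\theta^0$ is affine on their union. Their centers are spaced $2w$ apart, and the values $\theta^0(c_j)$ are spaced $\epsilon$ apart. The expected distance traveled by the forecast during a run is at most $Km\delta$. Let $n_0$ be the first round of the run.

Suppose that $k<d-1$. With probability at least $1-1/K$, the distance traveled is at most $\epsilon$. In that event, $\mathcal E_3$ implies $|s_{n_0}-\theta^0(c_j)|\le(L+4)\epsilon$, because $\theta^+=\theta^0$ on $B(c_j,Lw)$ and $\theta^0$ has slope $\epsilon/(2w)$. At most $2L+9$ phases of the run satisfy this inequality.

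Suppose that $k=d-1$. With probability at least $1-1/K$, the distance traveled is at most $w$. In that event, $\mathcal E_3$ implies $\|X_{n_0}-c_j\|\le(L+1)w$, which holds for at most $L+2$ phases.

In either case, the average of $\mathbb P(\mathcal E_3)$ over the stage is at most $(2L+10)/K\le1/(64k)$.

Given the offsets, the past, and $y_n$, the mean of $\mathbf 1(z_n)$ is $q_n$. It remains to estimate $\langle W_*(y_n),q_n-y_n\rangle=V_n+V_n'$, where
$$V_n=\langle g_{\chi_*(X_n)},-\epsilon g_{i_n}-X_n\rangle,\qquad V_n'=\|e\|^2\operatorname{sgn}(\theta_*(X_n)-s_n)\big(\theta^+(\hat X_n)-s_n\big).$$
By (2), we always have $V_n\ge-2\epsilon$, and $V_n\ge\epsilon/(2k)$ if $\chi_*(X_n)\ne i_n$. We also always have $V'_n\ge-K\epsilon$, so $V_n+V_n'\ge-1$.

Suppose that neither $\mathcal E_1$ nor $\mathcal E_2$ occurs. Since $j+2\le J-1$, Lemma 1(b) shows that $X_n\notin B(o^+,\gamma w)$. Hence $\theta_*(X_n)=\theta^+(X_n)$ and
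$$V_n'\ge\|e\|^2\,|\theta^+(X_n)-s_n|-\gamma.$$
There are three cases.

- If $\|X_n-c_j\|>Lw$, then $X_n\notin I_{j+1}$, so $\chi_*(X_n)=\chi^{(j)}(X_n)$. Also $\|\hat X_n-o_j\|>2w-\rho>\Lambda\rho$. By Lemma 1(a), the color $i_n$ is omitted on a ball containing $X_n$. Thus $V_n+V_n'\ge\epsilon/(2k)-\gamma\ge\epsilon/(4k)$.
- If $\|X_n-c_j\|\le Lw$ but $\mathcal E_3$ fails, then $k<d-1$ and $V_n+V_n'\ge-2\epsilon+3\epsilon-\gamma\ge\epsilon/(4k)$.
- If $\mathcal E_3$ occurs, then $V_n+V_n'\ge-3\epsilon$.

Consequently,
$$\mathbb E(V_n+V_n')\ge\frac{\epsilon}{4k}-4\epsilon\,\mathbb P(\mathcal E_3)-2\,\mathbb P(\mathcal E_1\cup\mathcal E_2).$$
Averaged over the stage, each subtracted term is at most $\epsilon/(16k)$. □

**Proof of Theorem 1(ii) and (iii).** First let $k\ge2$. The opponent plays infinitely many disjoint stages, with deterministic parameters, and plays $b$ between them.

For (ii), suppose that $\delta_n\le C_0n^{-1/\beta}$. Give every stage the input $(\chi_0,0)$, with $\ell=\ell_0$, and the starting time $T=\lceil2(C_0/\delta)^\beta\rceil$. Let the successive values of $\delta$ tend to zero fast enough that the stages are disjoint. Lemma 2, applied to each stage's own output, gives
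$$2\,\mathbb E(\mathrm{Err}_T+\mathrm{Err}_{T+D})\ge\epsilon D/(8k).$$
By (3), $D/T$ is bounded away from zero. Strong calibration for each value of the offsets would give $\mathbb E\,\mathrm{Err}_n=o(n)$ by bounded convergence, which is a contradiction.

For (iii), start from $(\chi_0,0)$ and use each output as the next input. Given the current $\ell$, set $T=D$. By (3) and the hypothesis,
$$\sup_{n\ge D/2}\delta_n=o(D^{-1/\beta})=o(\delta)\qquad\text{as }\delta\to0.$$
We can therefore choose $\delta$ so small that the stage starts after the previous one and meets the conditions of Lemma 2.

The balls $B(o^+,\gamma w)$ of the successive stages are nested and shrink to a point. All changes made after a stage occur inside its ball. The pairs thus stabilize at every other point, and we assign the values $(0,0)$ at the exceptional point. The limiting pair satisfies the condition of Lemma 2 for every stage. Its test $W_*$ is jointly Borel in the offsets and $y$, since each finite construction is semialgebraic.

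For fixed offsets, $W_*$ is a fixed Borel function with finitely many values. Calibration, applied to its level sets, would imply
$$\frac1n\sum_{t\le n}\langle W_*(y_t),\mathbf 1(z_t)-y_t\rangle\to0\quad\text{a.s.}$$
By bounded convergence, the expected sum, averaged also over the offsets, would be $o(n)$. Lemma 2 shows that it increases by at least $\epsilon D/(8k)$ between times $D$ and $2D$, for arbitrarily large $D$. This proves (iii).

Finally, let $k=0$ or $d=2$, so that $\xi^*=1$. We show, for any rank, that a calibrated forecaster cannot have $\delta_n\le C_0/n$. Against a fixed outcome sequence, put $\mu_n=\mathbb E\,y_n(1)$. Calibration with $Q=\Delta$ implies
$$\sum_{t\le n}(\mathbb I\{z_t=1\}-\mu_t)=o(n).\tag{4}$$
Any finite sequence can therefore be extended by 1s to an arbitrarily late time $n$ with $\mu_n\ge3/4$. Now append $\lfloor n/(4C_0)\rfloor$ copies of outcome 2. Throughout these rounds $\mu_t\ge1/2$. Repeating this construction gives a sequence that violates (4). □

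## 5. The existence of slowly varying forecasters.

Part (i) of the theorem follows from a finite-horizon statement.

**Proposition 1.** *Under Assumption 1, let $A$ be a sufficiently large integer, $0<\delta\le A^{-2}$, and $T\ge A^{d+2}\delta^{-\beta}$. From any initial forecast, some forecaster with all steps of size at most $\delta$ guarantees $\mathbb E\,\mathrm{Err}_T\le CT/A$.*

We give two constructions, one for each term in the minimum that defines $\beta$.

### 5.1. Blocks and accumulated errors.

Put
$$h=\delta^{1/3}/A,\qquad m_1=\lceil dh/\delta\rceil.$$
Then $\delta\le h\le1/A$. A *block* lasts $Am_1$ rounds. At its start, the forecaster draws a destination $v$ within distance $dh$ of its position. It travels there linearly in $m_1$ rounds and holds that forecast for the remaining rounds. Let $\bar z$ be the mean of $\mathbf 1(z_n)$ over the holding rounds.

**Lemma 3.** *Fix the history before a block. If the visible parts of its possible destinations form a set of diameter at most $dh$, then $\mathbb E[\bar z\mid v]$ varies by at most $C/A$ as $v$ varies.*

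**Proof.** For two destinations, the visible parts of the forecasts differ by at most $dh$ in every round. By Assumption 1, the Kullback–Leibler divergence between the agent's mixed actions is at most $Ch^2$. The opponent's decision rules are the same in both cases. By the chain rule, the divergence between the two laws of play in the block is at most $CAm_1h^2\le C/A^2$. Apply Pinsker's inequality. □

Both forecasters draw destinations from a finite set $\mathcal V\subset\Delta$. They proceed in *periods*, each consisting of one or more blocks and possibly some additional travel. All periods have the same length and the same number of holding rounds.

Let $\omega_t(v)$ be the fraction of the holding rounds of period $t$ spent at $v$. Let $r_t(v)$ be the sum of $\mathbf 1(z_n)-v$ over those rounds, divided by the number of holding rounds in a period. Write $\Omega_v$ and $R_v$ for the running sums of $\omega_t(v)$ and $r_t(v)$. Set $\kappa=C_1/A\le1$, with $C_1$ a sufficiently large constant, and define the *excess error*
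$$G_v=R_v\big(1-\kappa\Omega_v/\|R_v\|\big)_+,$$
with $G_v=0$ if $R_v=0$. This is $R_v$ minus its projection onto $B(0,\kappa\Omega_v)$. In one period it changes by at most $\|r_t(v)\|+\kappa\omega_t(v)\le3\omega_t(v)$.

Below, $\mathbb E_t$ denotes expectation given everything before period $t$, and $G_v$ has its value at the start of that period.

**Lemma 4.** *Suppose that $t_*$ periods of length $\tau$ fit into $T$ rounds, and that all but $CT/A$ of the $T$ rounds are holding rounds. Suppose also that*
$$\mathbb E\sum_{t\le t_*}\sum_v\big(\langle G_v,r_t(v)\rangle-\kappa\omega_t(v)\|G_v\|\big)\le Ct_*.\tag{5}$$
*Then $\mathbb E\,\mathrm{Err}_T\le CT/A+C\sqrt{|\mathcal V|\tau T}$.*

**Proof.** Interpret $G_v/\|G_v\|$ as zero when $G_v=0$. The point $R_v-G_v+\kappa\omega_t(v)G_v/\|G_v\|$ lies in the ball of radius $\kappa(\Omega_v+\omega_t(v))$. Hence the updated excess satisfies
$$\|G_v'\|^2\le\|G_v\|^2+2\langle G_v,r_t(v)\rangle-2\kappa\omega_t(v)\|G_v\|+9\omega_t(v)^2.$$
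By (5), at the end $\mathbb E\sum_v\|G_v\|^2\le Ct_*$. Since $\|R_v\|\le\kappa\Omega_v+\|G_v\|$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_v\|R_v\|\le\kappa t_*+C\sqrt{|\mathcal V|t_*}.$$
Multiply by the number of holding rounds per period, and add at most $2$ for each other round. □

We will check (5) through the following observation. Suppose that, given the history before period $t$, the destination $v$ of some block has law $\alpha$, supported within $C/A$ of a point $\bar y$. Suppose that $\mathbb E_t[\bar z\mid v]$ is within $C/A$ of $q=\mathbb E_t\bar z$. Then
$$\mathbb E_t\langle G_v,\bar z-v\rangle\le\Big\langle\sum_v\alpha_vG_v,\;q-\bar y\Big\rangle+\frac CA\sum_v\alpha_v\|G_v\|.\tag{6}$$
The constant in (6) does not depend on $C_1$.

### 5.2. Following a fixed point by local moves.

Here we prove Proposition 1 with $(d+1)/3$ in place of $\beta$. There is not enough time to travel to a new zero of the error field after every update. Instead, the forecaster records how zeros have moved and follows this record, one simplex at a time.

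Take a standard Freudenthal triangulation of $\Delta$ with mesh at most $h$. It has at most $Ch^{1-d}$ vertices, which form $\mathcal V$, and each vertex lies in at most $C$ simplices. Call two full-dimensional simplices *neighbors* if they share a vertex. Extend $v\mapsto G_v$ affinely on each simplex to a field $G$, and put
$$\operatorname{cost}(\sigma)=\min_{y\in\sigma}\|G(y)\|.$$

Only finitely many fields $G$ can arise in $T$ rounds. Choose $b'$ in the relative interior of $\Delta$ that avoids the images of all lower-dimensional faces under all the corresponding maps $y\mapsto y-G(y)$. Let $Z(G)$ be the set of full-dimensional simplices containing a solution of $y-G(y)=b'$. Each member of $Z(G)$ has cost at most $2$.

The cardinality of $Z(G)$ is odd. Indeed, if $v(z)=0$, then $R_v(z)\ge0$, and so $G_v(z)\ge0$. The homotopy $y\mapsto y-\lambda G(y)$, $0\le\lambda\le1$, therefore avoids $b'$ on the boundary of $\Delta$, and the map has degree one at $b'$. By the choice of $b'$, each member of $Z(G)$ contains exactly one solution, which is interior and contributes $\pm1$ to the degree.

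The forecaster maintains a current simplex $\sigma$ and a set $\mathcal J$ of edges between neighbors, subject to the invariant
$$\{\text{simplices of odd degree in }\mathcal J\}=Z(G)\,\triangle\,\{\sigma\}.\tag{7}$$
Initially $G=0$, $\mathcal J$ is empty, and $\sigma$ contains $b'$. The forecaster first travels to $b'$ in $\lceil2/\delta\rceil$ rounds. Each period then consists of one block, organized as follows.

1. Choose $\bar y\in\sigma$ minimizing $\|G\|$. Draw a vertex $v$ according to the barycentric coordinates of $\bar y$, and play the block with destination $v$.
2. If $\sigma\notin Z(G)$, it has odd degree. Delete an edge $\{\sigma,\sigma'\}$ from $\mathcal J$ and make $\sigma'$ the current simplex. Otherwise keep $\sigma$.
3. Update the field to $G'$. The set $Z(G)\triangle Z(G')$ has even cardinality, and all its members contain $v$. Pair them arbitrarily. For each pair, delete its edge from $\mathcal J$ if it is present, and insert it otherwise.

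Steps 2 and 3 each preserve (7). Successive destinations lie in equal or neighboring simplices, so their distance is at most $2h\le dh$. The speed limit is respected.

**Lemma 5.** *If $\bar y_t$ is chosen in step 1 of period $t$, when the field is $G_t$, then $\sum_{t\le t_*}\|G_t(\bar y_t)\|\le Ct_*$ on every sample path.*

**Proof.** Consider
$$\Phi=\sum_{\{\sigma_1,\sigma_2\}\in\mathcal J}\big(\operatorname{cost}(\sigma_1)+\operatorname{cost}(\sigma_2)\big).$$
It is nonnegative and initially zero. In step 2, either $\|G_t(\bar y_t)\|\le2$, or $\Phi$ decreases by at least $\|G_t(\bar y_t)\|$.

In step 3, at most $C$ costs change, each by at most $3$. Each simplex has at most $C$ neighbors, so the contribution of existing edges increases by at most $C$. At most $C$ edges are inserted. Their endpoints belong to $Z(G)\cup Z(G')$ and thus have new cost at most $5$. Hence step 3 increases $\Phi$ by at most $C$. Summing over the periods proves the claim. □

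Lemma 3 justifies (6), whose first term is at most $2\|G_t(\bar y_t)\|$. Lemma 5 then gives (5), provided $C_1$ is large enough. Finally,
$$|\mathcal V|\tau\le Ch^{1-d}\cdot Ah/\delta=CA^{d-1}\delta^{-(d+1)/3}.\tag{8}$$

### 5.3. Randomizing on two time scales.

We next treat the exponent $(k+3)/3$. The invisible part of the forecast can be held for a long time without being detected, so a coarse grid suffices in those directions.

Choose an orthonormal basis of $\mathbb T$ adapted to $H$. In $b+\mathbb T$, take a rectangular lattice with spacing $h$ along $H$ and spacing $1/A$ in the other directions. Let $\mathcal V$ consist of its points in $\Delta$, and put
$$\Delta'=\{y\in\Delta:y(z)\ge d/A\text{ for all }z\}.$$
For $A\ge d^2$, every point of $\Delta$ is within $d^2/A$ of $\Delta'$, and every lattice box that meets $\Delta'$ lies in $\Delta$.

For $y\in\Delta'$, round each coordinate independently and without bias to an adjacent lattice value. Let $\alpha(y)$ be the resulting law. The field $G(y)=\sum_v\alpha_v(y)G_v$ is continuous. Brouwer's theorem, applied to $y\mapsto\operatorname{proj}_{\Delta'}(y+G(y))$, gives a point $\bar y$ with
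$$\langle G(\bar y),q-\bar y\rangle\le0\quad\text{for all }q\in\Delta'.\tag{9}$$
A period proceeds as follows.

1. Choose such a point $\bar y$. Round its invisible coordinates once, leaving the visible coordinates unchanged. Travel linearly to the resulting point in exactly $\lceil2/\delta\rceil$ rounds.
2. Play $\lceil1/(\delta m_1)\rceil$ blocks. Every destination uses the invisible coordinates already drawn and a fresh rounding of the visible coordinates of $\bar y$.
3. Update the errors.

Given the history before the period, each destination has law $\alpha(\bar y)$. The visible path does not depend on the invisible draw, so the actions and outcomes in the period do not depend on it either. The play preceding a given block is also independent of that block's visible draw. Conditioning on that play and applying Lemma 3 shows that $\mathbb E_t[\bar z\mid v]$ varies by at most $C/A$.

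Thus (6) holds for each block. By (9), its first term is at most $(d^2/A)\sum_v\alpha_v(\bar y)\|G_v\|$. Averaging over the blocks proves (5), with zero on the right, when $C_1$ is large enough. The period length lies between $A/\delta$ and $CA/\delta$, and
$$|\mathcal V|\tau\le Ch^{-k}A^{d-1-k}\cdot A/\delta=CA^d\delta^{-(k+3)/3}.\tag{10}$$

### 5.4. Proofs.

**Proof of Proposition 1.** Use the construction with the smaller exponent. Play as many complete periods as fit, and stay put afterward. Travel occupies at most a fraction $C/A$ of each period. The initial travel and the leftover rounds number at most $CA/\delta\le CT/A$, since $\beta\ge1$. Lemma 4, with (8) or (10), gives the result. □

**Proof of Theorem 1(i).** Since $\xi\beta<1$, there is a positive integer $g$ with $g>(g+1)\xi\beta$. Divide time into epochs of lengths $T_j=j^g$. Epoch $j$ ends at a time $N_j$ with $j^{g+1}/(g+1)\le N_j\le j^{g+1}$. Use the speed limit $\delta^{(j)}=j^{-(g+1)\xi}$ in that epoch. It is at most $n^{-\xi}$ for every $n\le N_j$.

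Since $T_j(\delta^{(j)})^\beta\to\infty$, Proposition 1 applies to all late epochs with some $A_j\to\infty$. Stay put in the finitely many earlier epochs. Start each later epoch from the current forecast, with the errors reset to zero.

Let $Y_j$ be the calibration error of epoch $j$ alone. Then $0\le Y_j\le2T_j$, and in late epochs its conditional expectation given the earlier play is at most $CT_j/A_j$. Since $\sum_jT_j^2/N_j^2<\infty$, the strong law for martingale differences gives $\sum_{i\le j}Y_i=o(N_j)$ a.s. Subadditivity and $T_j/N_j\to0$ now give $\mathrm{Err}_n=o(n)$ a.s. □

## 6. Empirically restricted opponents.

Slow variation of the forecasts can replace Assumption 3 in the argument of [2]. Let $r$ be a vector reward, extended bilinearly to mixed actions, and put
$$r^*(q)=r(p^*(q),q),\qquad\bar r_n=\frac1n\sum_{t\le n}r(p^*(y_t),z_t).$$
Consider a partition of time into intervals with lengths $\tau_m$, end times $n_m$, and empirical outcome distributions $\hat q_m$. The play is *empirically $Q$-restricted*, for a closed convex set $Q\subseteq\Delta$, if $\sum_{i\le m}\tau_i\operatorname{dist}(\hat q_i,Q)=o(n_m)$.

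**Corollary 1.** *Under Assumption 1, use the forecaster of Theorem 1(i). Almost surely, whenever the play is empirically $Q$-restricted for a partition with $\tau_m=o(n_{m-1}^\xi)$, we have $\operatorname{dist}(\bar r_n,\operatorname{conv}r^*(Q))\to0$.*

**Proof.** Work on the event $\mathrm{Err}_n=o(n)$, and let $f(y)=y-\operatorname{proj}_Q(y)$. Then $\sum_{t\le n}\langle f(y_t),y_t-\mathbf 1(z_t)\rangle=o(n)$. The function $f$ is Lipschitz, and the forecast moves by $o(1)$ within interval $m$. Replacing $\mathbf 1(z_t)$ by $\hat q_m$ therefore changes that interval's sum by $o(\tau_m)$. An incomplete interval contributes $o(n)$. Since
$$\langle f(y),y-q\rangle\ge\operatorname{dist}(y,Q)^2-2\operatorname{dist}(q,Q),$$
we obtain $\sum_{t\le n}\operatorname{dist}(y_t,Q)^2=o(n)$. Strong calibration also gives $\bar r_n-\frac1n\sum_{t\le n}r^*(y_t)\to0$. The conclusion follows because $r^*$ is Lipschitz. □

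For $\tau_m=\lceil m^\nu\rceil$, the condition reads $\xi>\nu/(\nu+1)$, as in Theorem 5 of [2].

## 7. Conclusion and future work.

For the responses in Assumption 1, calibration imposes a minimum speed on the forecasts. Apart from one rank, its exponent is determined by the number of outcomes and the number of directions that the agent's actions reveal.

Three cases are not settled here. For $k=1$ and $d\ge3$, our proofs place the critical exponent between $3/4$ and $1$; the tube needs a visible transverse direction. For $k\ge2$ and speed exactly of order $n^{-\xi^*}$, we exclude strong calibration but not calibration for each Borel set separately. Finally, discontinuous responses, such as exact best responses, reveal information on a different scale and require a separate analysis.

## Appendix A. Proof of Lemma 1.

In this appendix, constants depend only on $k$. Set $I_0=\Gamma_0=\{x_1\le0\}$ and $\phi_0=\psi_0=\tilde x$.

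Each $\phi_i$ is 1-Lipschitz, and each $\psi_i$ is $(1+\sqrt k)$-Lipschitz. For $i\ge1$, the formulas in §4.2 give the following facts.

- On every facet of $I_i$ other than its entry and exit, $\|\phi_i\|_\infty=w$.
- Where $\|\phi_i\|_\infty\le w/2$, we have $\lambda_i=0$ on the entry and $\lambda_i=1$ on the exit.
- On $\Gamma_i$, we have $\|\phi_i\|_\infty\le w/8+\gamma w\le w/4$.

Thus $\Gamma_i$ stays at distance at least $3w/4$ from the other facets. None of its points is within $w/8$ of both the entry and the exit. This is clear in a straight cell, and in a turning cell such a point would have $\|\phi_i\|_\infty\ge7w/8$.

It follows that a ball of diameter at most $w/8$ that meets $\Gamma_i$, $1\le i<J$, lies in the interior of the union of $I_i$ and one of $I_{i-1},I_{i+1}$. On this ball $\|\phi\|_\infty\le3w/8$, so the two formulas for $\psi$ agree on the common facet. They define a single $(1+\sqrt k)$-Lipschitz map $\psi$ on the ball. In particular, the recolorings are consistent. On $B(o,\ell)$, the coloring $\chi^{(j)}$ equals $\operatorname{sec}\circ\,\psi$ on $\Gamma_0\cup\dots\cup\Gamma_j$ and equals $0$ elsewhere.

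(a) Suppose that $B=B(x,\rho)$ contains all colors, with $\rho\le\gamma w/\Lambda$. Then $B\subseteq B(o,\ell)$. Otherwise it would miss $B(o,\ell/2)$, its colors would be those of the input, and (R2) would give the contradiction $\|x-o\|\le\gamma w$.

Next, $B$ meets one of $\Gamma_1,\dots,\Gamma_{J-1}$. If it did not, its nonzero colors would all come from $I_0$, and (1) would give $\|\tilde x\|\le C\rho$ throughout $B$. A point of $B$ with color $0$ would then satisfy $0<x_1\le2\rho$. For $\Lambda\ge C$, that point belongs to $\Gamma_1$, which is a contradiction.

The map $\psi$ is therefore defined on $B$, and $\operatorname{sec}\circ\,\psi$ takes all $k$ values there. By (1), $\|\psi\|\le C\rho\le\gamma w$ throughout $B$ when $\Lambda\geq C$. So $B$ lies in two consecutive tube pieces. As it contains both zero and nonzero colors, these are $\Gamma_j$ and $\Gamma_{j+1}$, and $B$ meets their common facet. At such a point, $\|\psi\|$ is the distance to $o_j$. Hence $\|x-o_j\|\le(C+1)\rho$. Fix $\Lambda$ larger than these constants, and large enough for $(\chi_0,0)$ to satisfy (R2).

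(b) The cells $I_{J-1}$ and $I_J$ are straight. On $B(o^+,\gamma w)$ we have $\psi=\phi-U_{J-1}$, so this ball lies in $\Gamma_{J-1}\cup\Gamma_J$, and hence in $B(0,\ell_0)$. Use $\psi$ as the transverse coordinate, and the signed distance into $I_J$ as the first coordinate. These coordinates verify (R1). Part (a), with $j=J-1$, gives (R2). The Lipschitz constant of $\theta^+$ is at most
$$\max\{1/\ell,\ \epsilon/(2w)\}+4K\epsilon/\ell\le1/w,$$
which gives (R3).

(c) If $x\notin I_i$, the probability is zero. Otherwise, one of $U_{i-1},U_i$ has coefficient at least $1/2$ in absolute value in $\psi_i(x)$. Condition on the other. The event $x\in\Gamma_i$ confines the remaining offset to a ball of radius $2\gamma w$. Its first coordinate is uniform on an interval of length $w/4$, so the probability is at most $16\gamma$. □
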